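# Exponential Lower Bounds for Online δ-Coverage with Application to Coreset Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset kernel machines divide the data into cells of diameter δ and keep one kernel function per cell. The cells are built online, and it has not been known how many more of them this requires than the best offline division. For the Chebyshev distance, the question is the online unit clustering problem, whose competitive ratio in dimension $d$ was known only to lie between $\Omega(d)$ and $\frac56 2^d$. In this paper, we prove that the ratio is at least $2^{d-1}$, even for randomized rules. This settles the problem within a factor $5/3$ in every dimension, and shows that the construction used by existing kernel machines is optimal within a factor 2. If cells may be wider by a factor $1+\varepsilon$, the ratio is $\min\{2^d,\log(1/\varepsilon)\}$ up to a polynomial in $d$. For the Euclidean distance we prove a lower bound of $2^{\Omega(\sqrt d)}$, and show that the ratio remains superpolynomial when $\varepsilon$ is polynomially small.

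## Introduction

A kernel predictor is a sum with up to one term per training example, which makes it expensive to train and to evaluate on large datasets. Random features (Rahimi and Recht 2008) and the Nyström method (Williams and Seeger 2001) shorten the sum by approximating the kernel.

Coreset methods shorten it geometrically. The Approximation Vector Machine (AVM) of Le et al. (2017) groups the examples into cells of diameter δ, called a δ-coverage, and represents each cell by one core point. Tan, Zhang, and Wang (2019) combine this idea with variance reduction. Their method, CSVRG, converges linearly up to a gap controlled by δ, and its model size is the number of cells. Once the tolerated gap is fixed, the cost of the model therefore depends on how economically the coverage is built. Both methods build it in one pass, opening a cell whenever an example lies outside the existing ones. It is natural to ask whether a better online rule could come close to the smallest coverage.

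This problem was introduced in 2006 under the name *online unit clustering* (Chan and Zarrabi-Zadeh 2009). For the Chebyshev distance, a fixed grid uses at most $2^d$ times the optimal number of cells, and the best known factor is $\frac56 2^d$ (Ehmsen and Larsen 2013). Epstein and van Stee (2010) asked whether the factor must grow with $d$. Dumitrescu and Tóth (2022) proved that it is $\Omega(d)$, which to our knowledge is the best previous lower bound. They also gave an $O(d^2)$-competitive randomized rule for integer points. Dumitrescu, Ghosh, and Tóth (2020) point out that no $o(2^d)$-competitive rule is known in general.

More is known when each cell must be a ball whose position is fixed on creation (Charikar et al. 2004). Deterministic rules of this kind lose a factor $2^d$ with cubes (Dumitrescu and Tóth 2022). With Euclidean balls, the loss against the best cover by balls lies between $d+1$ and $O(1.321^d)$ (Dumitrescu, Ghosh, and Tóth 2020). These lower bounds use streams that fit in a single cell, so they say nothing about rules that let a cell grow.

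**Our contributions** We show that letting cells grow, even with randomization and unlimited computation, cannot keep the coverage small. Table 1 lists the results.

Table 1: Competitive ratio of online δ-coverage in $\mathbb R^d$ when cells may have diameter $(1+\varepsilon)\delta$.

| Distance | Slack | Lower bound (new) | Upper bound |
|---|---|---|---|
| Chebyshev | $0$ | $2^{d-1}$ | $\frac56 2^d$ (known) |
| Chebyshev | $\varepsilon$ | $\Omega(\min\{2^d,\log\frac1\varepsilon\})$ | $O(d^7\log\frac1\varepsilon)$ (new) |
| Euclidean | $0$ | $2^{\Omega(\sqrt d)}$ | $2^{O(d)}$ (standard) |
| Euclidean | $\varepsilon$ | $2^{\Omega(\min\{1/\varepsilon,\,d^{1/5}\})}$ | $2^{O(d)}$ (standard) |

The first row is the main result. Its proof places each point at the common corner of two cubes, and decides which cube owns it only after the rule has assigned it. Delaying such a decision is an idea from online graph coloring (Halldórsson and Szegedy 1994), and perturbed lattices were used by Dumitrescu and Tóth (2022). The Euclidean bounds come from a general transfer from online coloring, combined with the point set that Kahn and Kalai (1993) used to disprove Borsuk's conjecture. We know of no earlier superpolynomial lower bound for either distance.

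**Paper outline** We first define the problem, then describe the tools used by the adversary, and then prove the bounds on the model size. The proofs of the lemmas are in the supplementary material at the end.

## Preliminaries

### Notations

A stream $S=(\boldsymbol x_1,\dots,\boldsymbol x_m)$ is a finite sequence in $\mathbb R^d$. We write $\|\cdot\|_\infty$ for the Chebyshev norm, $\|\cdot\|$ for the Euclidean norm, and $r$ for the number of cells. The constants $c,c_0,c_1,C$ and those in $O(\cdot)$ are positive and absolute.

### Constructing Coreset

**Definition 1** (δ-coverage)**.** *A δ-coverage of $S$ is a partition of its entries into cells of diameter at most δ. The least possible number of cells is $\mathrm{OPT}(S)$.*

Le et al. (2017) and Tan, Zhang, and Wang (2019) allow cells to overlap, which does not change this minimum. A coreset has one core point per cell.

**Definition 2** (online rule)**.** *An online rule with slack $\varepsilon\ge0$ assigns each point, before seeing the next, to an existing or a new cell. Assignments are final, and every cell must have diameter at most $(1+\varepsilon)\delta$.*

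*Remark 1.* The AVM rule makes a point a core point when it is farther than $\delta/2$ from all earlier core points. A cube of side δ contains at most $2^d$ such points, so $r\le2^d\,\mathrm{OPT}$ for the Chebyshev distance. Comparing volumes gives $r\le5^d\,\mathrm{OPT}$ for the Euclidean distance. Definition 2 allows much more than this rule, since core points may be moved or chosen at the end.

### Formulation

Let $R_\infty(d,\varepsilon)$ be the infimum of all $R$ for which some randomized rule with slack ε satisfies
$$\mathbb E[r]\le R\cdot\mathrm{OPT}(S)+R'$$
under the Chebyshev distance, for every stream fixed in advance. Here $R'$ may not depend on $S$. Define $R_2(d,\varepsilon)$ in the same way for the Euclidean distance. Both ratios are at least 1, nondecreasing in $d$, and independent of δ.

*Remark 2.* Suppose that a random stream, with finitely many possible values, always has $\mathrm{OPT}\le r_0$, and that every deterministic rule has $\mathbb E[r]\ge r_1$ on it. Then the ratio is at least $r_1/r_0$. Conditioning on the coins extends the bound to randomized rules, and concatenating many independent, distant copies removes $R'$.

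## The Proposed Adversary

In this section, we give two ways of defeating an online procedure that sorts requests into classes. We then show how to turn requests into Euclidean points.

### Hidden Signs

Let $Z$ be a finite set of *sites* with two partitions. Write $B_+(z)$ and $B_-(z)$ for the blocks containing $z$, and assume that blocks from different partitions share at most one site. Requests arrive in rounds, following a fixed schedule in which each site is requested $P$ times. Round $t$ has a sign $\xi_t$, and these signs are independent and uniform.

**Lemma 1.** *Suppose that a procedure sorts the requests into $r$ classes so that*

1. *its decisions up to the end of round $t$ are determined by $\xi_1,\dots,\xi_{t-1}$;*
2. *requests of the same round go to different classes;*
3. *if a request at $z$ in round $t$ shares a class with a later request at $z'$, then $z'\in B_{\xi_t}(z)$.*

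*Then $\mathbb E[r]\ge\frac{P}{P+3}|Z|$.*

Thus the procedure needs about one class per site, whereas one class per block suffices in hindsight.

### Nested Words

Two different words in $\mathbb Z_9^L$ *conflict* if, at the first position where they differ, their symbols differ by $\pm1$ modulo 9. We define a random sequence of $5^L$ words recursively. At level 0 it is the empty word. At level $L$, draw $i$ uniformly from $\{0,1,2\}$. For each symbol $s$ in the order $0,3,6,3i+1,3i+2$, present an independent sequence of level $L-1$ with $s$ prefixed to its words.

**Lemma 2.** *The sequence of level $L$ can always be colored with $2^L$ colors so that conflicting words get different colors. Every online coloring with this property uses at least $(9/4)^L$ colors in expectation.*

This is a variant of the recursive construction of Bartal, Fiat, and Leonardi (2006), chosen because it has a simple vector representation.

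### Transfer to Euclidean Space

**Definition 3** (spread family)**.** *Let $\kappa>0$ and $\eta\ge0$. A finite family $Y$ of unit vectors is $(\kappa,\eta,n)$-spread if all its inner products are at least $-\kappa$, and any two subfamilies of size at least $|Y|/n$ contain vectors $\boldsymbol y$ and $\boldsymbol y'$, respectively, with $\langle\boldsymbol y,\boldsymbol y'\rangle\le-\kappa(1-\eta)$.*

**Lemma 3.** *(a) For every large multiple $a$ of 4 and every $n\le2^{c_1a}$, there is a $(\frac1{a-1},0,n)$-spread family in $\mathbb R^{a^2}$.*

*(b) The family $\{\pm1\}^D/\sqrt D$ is $(1,\eta,n)$-spread whenever $\eta^2D\ge8\ln n$.*

Now suppose that every possible request $g$ has vectors $\boldsymbol p(g),\boldsymbol q(g)\in\mathbb R^h$ with $\|\boldsymbol p(g)\|^2=\|\boldsymbol q(g)\|^2\le\frac12$, and put
$$\Psi(g,g')=\langle\boldsymbol p(g),\boldsymbol p(g')\rangle-\langle\boldsymbol q(g),\boldsymbol q(g')\rangle. \tag{1}$$

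**Lemma 4.** *Let $Y$ be a $(\kappa,\eta,n)$-spread family in $\mathbb R^D$, let $\delta^2=2+2\kappa$, and let $\theta\ge0$. Each request can be replaced by $|Y|$ points of $\mathbb R^{(D+1)(h+1)}$, depending only on that request, so that the following hold for sequences of $n$ requests.*

*(a) If $\Psi\le0$ on all pairs from a set of requests, then their points have Euclidean diameter at most δ.*

*(b) An online rule whose cells have squared diameter at most $\delta^2+2\kappa\theta$ yields an online coloring of the requests. It uses no more colors than the rule uses cells, and it separates all pairs with $\Psi>\theta+\eta$.*

*Remark 3.* The form (1) may be indefinite. Lemma 4 realizes it through the largest distance between two clouds of points, although distances between single points are governed by a positive definite form.

## Model Size Analysis

### Tight Bound for the Chebyshev Distance

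**Theorem 5.** *For every $d\ge1$,*
$$R_\infty(d,0)\ge2^{d-1}.$$
*Moreover, for $0<\varepsilon\le\frac12$ we have $R_\infty(d,\varepsilon)\ge\frac1{16}\min\{2^d,\log_3\frac1{2\varepsilon}\}$.*

*Proof.* Take $\delta=1$, positive integers $M$ and $P$, and the sites $Z=\{0,\dots,2M-1\}^d$. For a sign ξ, define
$$B_\xi(\boldsymbol z)=Z\cap\prod_{i=1}^d\{z_i,\ z_i+\xi(-1)^{z_i}\}.$$
In each coordinate, the $+$ blocks use the pairs $\{2j,2j+1\}$ and the $-$ blocks use the pairs $\{2j-1,2j\}$. Hence there are $M^d$ blocks of the first kind and $(M+1)^d$ of the second, and blocks of different kinds share at most one site.

First, we define the stream. Let $T=P2^d$, and let $\boldsymbol s_1,\dots,\boldsymbol s_T$ list each vector of $\{\pm1\}^d$ exactly $P$ times. Round $t$ presents the point $\boldsymbol z+\boldsymbol f_t$ for every site with $((-1)^{z_i})_{i\le d}=\boldsymbol s_t$, where
$$\boldsymbol f_t=-\sum_{\tau=1}^{t-1}3^{-\tau}\xi_\tau\boldsymbol s_\tau .$$
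The first $t$ rounds depend only on $\xi_1,\dots,\xi_{t-1}$, and points of the same round are at distance at least 2.

Second, we compare a point at site $\boldsymbol z$ in round $t$ with a point at site $\boldsymbol z'$ in round $t'>t$. Since $\sum_{\tau>t}3^{-\tau}=3^{-t}/2$, we have
$$(\boldsymbol f_{t'}-\boldsymbol f_t)_i=-\xi_ts_{t,i}\,h_i\qquad\text{with}\qquad\tfrac12 3^{-t}<h_i<\tfrac12 .$$
Write $z_i'-z_i=\xi_ts_{t,i}\,n_i$ with $n_i\in\mathbb Z$. The two points differ by $|n_i-h_i|$ in coordinate $i$. This is less than 1 if $n_i\in\{0,1\}$, and greater than $1+3^{-T}/2$ otherwise. Also, all $n_i$ lie in $\{0,1\}$ exactly when $\boldsymbol z'\in B_{\xi_t}(\boldsymbol z)$. Therefore
$$\|(\boldsymbol z'+\boldsymbol f_{t'})-(\boldsymbol z+\boldsymbol f_t)\|_\infty\ \begin{cases}<1&\text{if }\boldsymbol z'\in B_{\xi_t}(\boldsymbol z),\\ >1+3^{-T}/2&\text{otherwise.}\end{cases}\tag{2}$$

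Next, we bound the optimum. Group the points by the pair $(\xi_t,B_{\xi_t}(\boldsymbol z))$. A block has at most one site of each parity pattern, so two points of a group come from different rounds. By (2), their distance is less than 1. Thus $\mathrm{OPT}\le M^d+(M+1)^d$.

On the other hand, by (2), every deterministic rule with slack $\varepsilon\le3^{-T}/2$ satisfies the conditions of Lemma 1. It therefore has $\mathbb E[r]\ge\frac P{P+3}(2M)^d$. Using Remark 2 and letting $M\to\infty$, we obtain
$$R_\infty(d,\varepsilon)\ge\frac P{P+3}\,2^{d-1}\qquad\text{whenever }\varepsilon\le\tfrac12 3^{-P2^d}.\tag{3}$$
For $\varepsilon=0$, letting $P\to\infty$ proves the first claim.

Finally, let $\mu=\min\{2^d,\log_3\frac1{2\varepsilon}\}$. The second claim is trivial if $\mu<2$. Otherwise choose $1\le d'\le d$ with $\mu/2<2^{d'}\le\mu$. Applying (3) in dimension $d'$ with $P=1$ gives a ratio of at least $2^{d'}/8>\mu/16$. □

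Together with the rule of Ehmsen and Larsen (2013), Theorem 5 gives
$$\tfrac12\,2^d\le R_\infty(d,0)\le\tfrac56\,2^d .$$
By Remark 1, no online rule improves the worst-case ratio of the AVM rule with Chebyshev cells by more than a factor 2.

### A Matching Rule with Slack

We now show that the dependence on ε in Theorem 5 is correct. The rule combines known tools: shifted grids (Chan 1998), weight doubling (Alon et al. 2009), and the logarithmic method (Bentley and Saxe 1980). It also uses the net theorem (Haussler and Welzl 1987; Blumer et al. 1989) in the following form. For a probability measure on a finite subset of $\mathbb R^d$ and $0<\alpha\le\frac12$, some $O(\frac d\alpha\log\frac1\alpha)$ points of that subset meet every axis-parallel box of measure at least α.

Take $\delta=1$, and first consider a stream inside a cube $Q$ of side $d+1$. Divide $Q$ into $n=\lceil(d+1)/\varepsilon\rceil^d$ equal cubes, and call their centers *candidates*. Let $N(\boldsymbol x)$ be the nonempty set of candidates within Chebyshev distance $(1+\varepsilon)/2$ of $\boldsymbol x$, and put
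$$J=2+\left\lceil\log_2\left((d+1)^d\log_2(2n)\right)\right\rceil .$$
Algorithm 1 maintains a measure $\omega=\nu_1+\dots+\nu_t$ on the candidates. The operation Reserve($t$) takes the largest power $2^j$ dividing $t$. It then reserves a smallest set of candidates meeting every axis-parallel box whose mass under $\nu_{t-2^j+1}+\dots+\nu_t$ is at least $1/J$.

**Algorithm 1** Online Coverage with Slack

1. Give each candidate mass $1/n$ under ω. Set $t=1$ and $\nu_1=\omega$, and call Reserve(1).
2. For each arriving point $\boldsymbol x$:
   - While $\omega(N(\boldsymbol x))<1$, increase $t$ by one, let $\nu_t$ be the restriction of ω to $N(\boldsymbol x)$, add $\nu_t$ to ω, and call Reserve($t$).
   - Choose a reserved candidate in $N(\boldsymbol x)$, and assign $\boldsymbol x$ to the cell with that core point.

**Theorem 6.** *For $0<\varepsilon\le\frac12$, there is a deterministic rule with slack ε and fixed core points that uses $O(d^7\log\frac1\varepsilon)\cdot\mathrm{OPT}$ Chebyshev cells on every stream in $\mathbb R^d$.*

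*Proof.* Put $b=\log_2(1/\varepsilon)\ge1$. If $b>2^d$, the AVM rule suffices. So assume $b\le2^d$, which gives
$$\log_2(2n)=O(db\log(d+1)),\qquad J=O(d\log(d+1)).$$

First, consider a nonempty stream in $Q$. Its optimum $r_0$ is at most $(d+1)^d$. For each optimal cell, fix a candidate within $\varepsilon/2$ of the center of its bounding box. This candidate lies in $N(\boldsymbol x)$ for every $\boldsymbol x$ in the cell. Each pass of the while loop doubles the mass of at least one of these candidates, and every such mass starts at $1/n$ and stays below 2. Hence the final value $t^*$ of $t$ satisfies
$$t^*\le1+r_0\log_2(2n)<2^J.$$

By the binary expansion of $t$, the measure ω is a sum of at most $J$ measures already treated by Reserve. When the loop ends, one of them gives $N(\boldsymbol x)$ mass at least $1/J$. So $N(\boldsymbol x)$ contains a reserved candidate, and the rule is well defined. Its cells have diameter at most $1+\varepsilon$.

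Each $\nu_t$ has total mass at most 1. The net theorem with $\alpha=1/(J2^j)$ shows that Reserve($t$) adds $O(dJ^22^j)$ candidates. Each $j<J$ occurs at most $t^*/2^j$ times. The number of cells is therefore $O(dJ^3t^*)=O(dJ^3\log(2n))\,r_0$.

Second, consider a general stream. For $j=0,\dots,d$, tile $\mathbb R^d$ by cubes of side $d+1$ whose faces have coordinates in $j+(d+1)\mathbb Z$. Call $j$ *safe* for $\boldsymbol x$ if no coordinate of $\boldsymbol x$ lies in $j+(d+1)\mathbb Z+[-\frac12,\frac12)$. Each coordinate excludes one value, so some $j$ is safe. Send $\boldsymbol x$ to its cube in the first safe tiling, and run Algorithm 1 separately in each cube that receives a point.

Points sent to different cubes of one tiling are more than 1 apart. Each optimal cell is thus divided among at most $d+1$ cubes, and the local optima sum to at most $(d+1)\mathrm{OPT}$. The ratio is
$$O(d^2J^3\log(2n))=O(d^6b\log^4(d+1))=O(d^7b).\qquad\square$$

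*Remark 4.* The convergence analysis of CSVRG uses the coverage only through a bound $\delta_\phi/2$ on the feature-space distance from an example to its core point. For the Optimal Margin Distribution Machine, its gap bound is a positive combination of $\delta_\phi$ and $\delta_\phi^2$ (Tan, Zhang, and Wang 2019, Theorems 4 and 8). For the RBF kernel, concavity of $1-e^{-u}$ shows that widening the cubes by $1+\varepsilon$ multiplies $\delta_\phi$ by at most $1+\varepsilon$. Taking $\varepsilon=2^{-d}$ thus leaves the gap bound essentially unchanged, while the worst-case excess in model size drops from exponential to polynomial. We make no claim of efficiency for Algorithm 1, which handles exponentially many candidates.

### Lower Bounds for the Euclidean Distance

**Theorem 7.** *For all sufficiently large $d$, we have $R_2(d,0)\ge2^{c\sqrt d}$.*

*Proof.* Let $a$ be the largest multiple of 4 with $71(a^2+1)\le d$. Put $\ell=\lfloor2^{c_1a/2}\rfloor$ and $n=\ell^2$. The sites are the pairs $(i,j)\in\{1,\dots,\ell\}^2$. The $+$ blocks are the rows, on which $i$ is constant, and the $-$ blocks are the columns.

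First, we define the requests. Each site is requested once, one per round, in a fixed order. The request of round $t$ is
$$g_t=(i_t,j_t,t,f_t)\in\mathbb R^4,\qquad f_t=n^{-2}\sum_{\tau=1}^{t-1}3^{-\tau}\xi_\tau .$$
For $g=(i,j,t,f)$ and $g'=(i',j',t',f')$, define
$$\Psi_0(g,g')=(i-i')^2(j-j')^2+(t-t')(f-f')\left[(i-i')^2-(j-j')^2\right].$$
For requests from rounds $t<t'$, the factor $(t-t')(f_t-f_{t'})$ has sign $\xi_t$, and the second summand has absolute value less than 1. So $\Psi_0$ is positive if the two sites share neither a row nor a column. It has sign $-\xi_t$ if they share a row, and sign $\xi_t$ if they share a column. Consequently,
$$\Psi_0(g_t,g_{t'})\le0\iff(i_{t'},j_{t'})\in B_{\xi_t}(i_t,j_t).\tag{4}$$

Second, we put $\Psi_0$ in the form (1). It is a symmetric polynomial of degree at most 4 in each argument. Hence $\Psi_0(g,g')=\boldsymbol v(g)^\top H\boldsymbol v(g')$ for a symmetric matrix $H$, where $\boldsymbol v$ lists the 70 monomials of degree at most 4 in four variables. Write $H=H_+-H_-$ with both terms positive semi-definite, and set
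$$\boldsymbol p=\sigma H_+^{1/2}\boldsymbol v,\qquad\boldsymbol q=\sigma H_-^{1/2}\boldsymbol v.$$
Since $\Psi_0(g,g)=0$, we have $\|\boldsymbol p(g)\|=\|\boldsymbol q(g)\|$. Only finitely many requests are possible over all choices of signs, so a small fixed $\sigma>0$ makes every squared norm at most $\frac12$. Then $\Psi=\sigma^2\Psi_0$.

Finally, apply Lemma 4 with the family of Lemma 3(a) and $\theta=\eta=0$. The points lie in dimension $71(a^2+1)\le d$. Grouping the requests by sign and block, (4) and Lemma 4(a) give $\mathrm{OPT}\le2\ell$. By (4) and Lemma 4(b), every deterministic rule yields a coloring that satisfies Lemma 1 with $P=1$. Thus $\mathbb E[r]\ge\ell^2/4$, and the ratio is at least $\ell/8=2^{\Omega(\sqrt d)}$. □

Like Theorem 5, this proof uses very small perturbations. For Chebyshev cells, Theorem 6 shows that they are necessary. For Euclidean cells, a superpolynomial loss occurs without them.

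**Theorem 8.** *For every integer $L\ge1$, if $d\ge CL^5$ and $\varepsilon\le\frac1{60L}$, then $R_2(d,\varepsilon)\ge(9/8)^L$.*

*Proof.* The requests are the $n=5^L$ words of Lemma 2. For $s\in\mathbb Z_9$, let $\boldsymbol\alpha_s=\boldsymbol e_s+\boldsymbol e_{s+1}$ and $\boldsymbol\beta_s=\boldsymbol e_s-\boldsymbol e_{s+1}$ in $\mathbb R^9$. The difference $\langle\boldsymbol\alpha_s,\boldsymbol\alpha_{s'}\rangle-\langle\boldsymbol\beta_s,\boldsymbol\beta_{s'}\rangle$ equals 2 if $s'=s\pm1$, and 0 otherwise.

Take orthonormal vectors $\boldsymbol o_\pi$ indexed by the words π of length less than $L$. Writing $g_{<j}$ for the first $j-1$ symbols of $g$, set
$$\boldsymbol p(g)=\frac1{2\sqrt L}\sum_{j=1}^L\boldsymbol o_{g_{<j}}\otimes\boldsymbol\alpha_{g_j},\qquad\boldsymbol q(g)=\frac1{2\sqrt L}\sum_{j=1}^L\boldsymbol o_{g_{<j}}\otimes\boldsymbol\beta_{g_j}.$$
Both squared norms are $\frac12$. Only the first position where two words differ contributes to (1). So $\Psi=\frac1{2L}$ for conflicting words, and $\Psi=0$ for all other pairs.

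Apply Lemma 4 with the family of Lemma 3(b), taking $\theta=\eta=\frac1{6L}$ and $D=\lceil8\eta^{-2}\ln n\rceil=O(L^3)$. Here $\kappa=1$ and $\delta=2$. Over all words, at most $9^L2^D$ points can occur.

Next, we reduce the dimension. Any $N$ Euclidean points can be mapped into dimension $O(\zeta^{-2}\log N)$ with every distance multiplied by a factor in $[(1+\zeta)^{-1},1]$, for $0<\zeta<1$ (Johnson and Lindenstrauss 1984). Fix such a map for all the possible points, with $\zeta=\frac1{60L}$, and present the images. They lie in dimension $O(L^5)$. By Lemmas 2 and 4(a), $\mathrm{OPT}\le2^L$.

A cell of images with diameter at most $2(1+\varepsilon)$ comes from points with squared diameter at most
$$4(1+\zeta)^4\le4+20\zeta=\delta^2+2\kappa\theta.$$
Since $\theta+\eta<\frac1{2L}$, Lemma 4(b) turns any rule with slack ε into an online coloring that separates conflicting words. Lemma 2 gives $\mathbb E[r]\ge(9/4)^L$, and Remark 2 completes the proof. □

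At $\varepsilon=d^{-1/5}$, the Chebyshev ratio is therefore polynomial in $d$, while the Euclidean ratio is $2^{\Omega(d^{1/5})}$. For a strictly decreasing isotropic kernel, the feature-space distance is an increasing function of the Euclidean distance. Theorem 7 thus also holds when cell diameters are measured in the feature space.

## Conclusion

We have shown that building a Chebyshev δ-coverage online costs a factor $\Theta(2^d)$ in model size, which determines the order of the competitive ratio of online unit clustering. A very small slack removes the exponential cost for Chebyshev cells, whereas the Euclidean cost stays superpolynomial under polynomially small slack. These are worst-case statements about coverages, measured against the optimum of Definition 1, and they do not limit other kinds of sparse kernel models. Two questions remain open: the Chebyshev constant between $\frac12$ and $\frac56$, and the Euclidean rate between $2^{\Omega(\sqrt d)}$ and $2^{O(d)}$.

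## Supplementary Materials

### Hidden Signs

*Proof of Lemma 1.* Between rounds, call an existing class *mixed* if it contains requests from two rounds of opposite signs, and *pure* otherwise. Each of the $P|Z|$ requests opens a class, joins a mixed class, or joins a pure class. We count the three cases.

Exactly $r$ requests open a class.

By condition 3, all requests that join a given class after it becomes mixed lie in one fixed $+$ block and one fixed $-$ block. They are therefore at a single site, and there are at most $P$ of them. This case contributes at most $Pr$ requests.

Suppose that a request of round $t$ joins a pure class. By condition 1, this event and the common sign of the class are determined by $\xi_1,\dots,\xi_{t-1}$. The class thus becomes mixed with conditional probability $\frac12$. A class becomes mixed at most once, and by condition 2 a single request is responsible. So the expected number of requests in this case is at most $2\,\mathbb E[r]$.

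Adding the three counts gives $P|Z|\le(P+3)\,\mathbb E[r]$. □

### Nested Words

*Proof of Lemma 2.* Both claims hold at level 0, and we proceed by induction.

On the cycle $\mathbb Z_9$, the five first symbols form the path $3i,3i+1,3i+2,3i+3$ and one isolated vertex. Color this graph properly with two colors. Pairing the color of the first symbol with the inductive color of the rest of the word uses $2^L$ colors.

Now fix a deterministic online coloring. Let $r$ be its number of colors, and let $C_s$ be the set of colors it uses on words starting with $s$. Conditioned on the past and on $s$, each of the five subsequences is a fresh sequence of level $L-1$. So each of the five color sets has expected size at least $X=(9/4)^{L-1}$.

Put $I=\mathbb E|C_{3i}\cap C_{3i+3}|$. The sets $C_{3i+1}$, $C_{3i+2}$ and $C_{3i}\cap C_{3i+3}$ are pairwise disjoint, so
$$\mathbb E[r]\ge2X+I.$$
The index $i$ is independent of $(C_0,C_3,C_6)$, so the three pairwise intersections of these sets have total expected size $3I$. Inclusion–exclusion gives
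$$\mathbb E[r]\ge3X-3I.$$
Three times the first inequality plus the second yields $4\,\mathbb E[r]\ge9X$. For a randomized coloring, condition on its coins. □

### Transfer to Euclidean Space

*Proof of Lemma 3.* (a) For each $\boldsymbol z\in\{\pm1\}^a$ with $a/2$ positive entries, take the matrix
$$\boldsymbol y_{\boldsymbol z}=\frac{\boldsymbol z\boldsymbol z^\top-I_a}{\sqrt{a(a-1)}}\in\mathbb R^{a^2}.$$
The family is indexed by $\boldsymbol z$, so its size is $\binom a{a/2}\ge2^a/(a+1)$. Its members are unit vectors, and
$$\langle\boldsymbol y_{\boldsymbol z},\boldsymbol y_{\boldsymbol z'}\rangle=\frac{\langle\boldsymbol z,\boldsymbol z'\rangle^2-a}{a(a-1)}\ge-\frac1{a-1}.$$
Equality holds exactly when $\boldsymbol z$ and $\boldsymbol z'$ share $a/4$ positive entries.

We use the two-family theorem of Frankl and Rödl (1987). There is a constant $c_0>0$ such that, if $\mathcal F$ and $\mathcal G$ are families of subsets of an $a$-element set with $|F\cap G|\ne a/4$ for all $F\in\mathcal F$ and $G\in\mathcal G$, then $|\mathcal F||\mathcal G|\le(4-c_0)^a$.

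The sizes of two subfamilies as in Definition 3 have product at least $4^a/((a+1)^2n^2)$. This exceeds $(4-c_0)^a$ when $c_1$ is small and $a$ is large. Hence the subfamilies contain a pair attaining equality.

(b) Let $A,A'\subseteq\{\pm1\}^D$ have density at least $1/n$. Let $F(\boldsymbol z)$ be the Hamming distance from $\boldsymbol z$ to $-A$, and let μ be its mean under the uniform measure. By the bounded differences inequality (McDiarmid 1989), each of the events $F\le\mu-u$ and $F\ge\mu+u$ has probability at most $e^{-2u^2/D}$ for $u\ge0$.

Put $u_0=\sqrt{(D\ln n)/2}$. Since $F=0$ on $-A$, the first bound gives $\mu\le u_0$. The second gives $\min_{A'}F\le\mu+u_0\le2u_0$. So some $\boldsymbol z\in A$ and $\boldsymbol z'\in A'$ satisfy
$$\frac{\langle\boldsymbol z,\boldsymbol z'\rangle}{D}\le-1+\frac{4u_0}D=-1+\sqrt{\frac{8\ln n}D}\le-(1-\eta).\qquad\square$$

*Proof of Lemma 4.* For a request $g$, put $\lambda=\sqrt{1-\|\boldsymbol p(g)\|^2}$, and define the unit vectors $\boldsymbol w=(\boldsymbol p(g),\lambda)$ and $\boldsymbol u=(\boldsymbol q(g),\lambda)$. Use primes for a second request $g'$. Since $\lambda\lambda'\ge\frac12$ and $|\langle\boldsymbol p(g),\boldsymbol p(g')\rangle|\le\frac12$, we have
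$$0\le\langle\boldsymbol w,\boldsymbol w'\rangle\le1,\qquad\langle\boldsymbol w,\boldsymbol w'\rangle-\langle\boldsymbol u,\boldsymbol u'\rangle=\Psi(g,g').$$
Replace $g$ by the points $\boldsymbol x(g,\boldsymbol y)=(\sqrt\kappa\,\boldsymbol u,\ \boldsymbol y\otimes\boldsymbol w)$ for $\boldsymbol y\in Y$. Then
$$\|\boldsymbol x(g,\boldsymbol y)-\boldsymbol x(g',\boldsymbol y')\|^2=\delta^2-2\kappa\langle\boldsymbol u,\boldsymbol u'\rangle-2\langle\boldsymbol y,\boldsymbol y'\rangle\langle\boldsymbol w,\boldsymbol w'\rangle.\tag{5}$$

(a) Since $\langle\boldsymbol y,\boldsymbol y'\rangle\ge-\kappa$, the right side of (5) is at most $\delta^2+2\kappa\Psi(g,g')$. This includes the case $g=g'$, where $\Psi=0$.

(b) When $g$ arrives, feed its points to the rule. If some cell receives at least $|Y|/n$ of them, use the first such cell as the color of $g$. Otherwise give $g$ a color that is never used again. If the second case ever occurs, the rule has more than $n$ cells, while there are at most $n$ colors. If it never occurs, every color is a cell. Either way, there are no more colors than cells.

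Suppose that $g$ and $g'$ share a color. By Definition 3, the corresponding cell contains points $\boldsymbol x(g,\boldsymbol y)$ and $\boldsymbol x(g',\boldsymbol y')$ with $\langle\boldsymbol y,\boldsymbol y'\rangle\le-\kappa(1-\eta)$. By (5), their squared distance is at least $\delta^2+2\kappa(\Psi(g,g')-\eta)$. It is also at most $\delta^2+2\kappa\theta$, so $\Psi(g,g')\le\theta+\eta$. □
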